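# Regret Minimization with Vectorial Feedback against an Opponent: A Fourth-Root Law in the Number of Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent plays $n$ episodes of length $H$ in an unknown, finite, time-homogeneous Markov game, against an arbitrary opponent whose actions she observes. Each step produces $K$ outcomes. Each episode is scored by a known nonlinear function of its own average or discounted outcome vector. We assume that each of the $d$ state-action triples leads to at most $\Gamma$ pairs of next state and outcome, but we need neither reachability nor concavity.

Up to logarithmic factors and an additive term polynomial in $d$ and $\Gamma$, we obtain expected regret $\sqrt{dn}$ for smooth objectives, and $\min\{K,H\}^{1/4}\sqrt{dn}$ for objectives that are Lipschitz in the maximum norm. The first rate is that of scalar rewards, and it covers the discounted objective proposed by Cheung (2019). The second is optimal already for the max–min objective, when $d\ge30\min\{K,H\}$ and $n$ exceeds a polynomial in $d$. The fourth root comes from a local time bound for value processes. The results are statistical, and the algorithm does not run in polynomial time.

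## 1 Introduction

Cheung [1] shows how to maximize a smooth concave function $g$ of the average outcome vector $\bar V$ in an unknown communicating Markov Decision Process (MDP). That work stresses that the real target is $\mathbb E[g(\bar V)]$ and not $g(\mathbb E[\bar V])$, and it suggests the discounted version as a next step. On a long trajectory of a communicating MDP, the two optimal values agree, because any imbalance can be repaired later. With discounting or irreversible transitions they differ. The fluid benchmark is then unattainable, and the optimal policy depends on the whole vector of accumulated outcomes.

We ask how much this dependence costs the learner. We study the question in Markov games, which contain MDPs and are the setting of Blackwell's theory of vector payoffs [3]. For finitely supported outcomes, and once the number of episodes is large enough, the answer has two parts.

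- For smooth objectives, including all those of [1], the regret is the same as for a scalar reward, up to logarithms. It has no dependence on $K$.
- For Lipschitz objectives and long horizons, the regret is larger by a factor $K^{1/4}$, up to logarithms. This factor is necessary for the max–min objective $g(z)=\min_i z_i$, in turn-based games with at least a constant times $K$ state-action triples.

**Related Literature.** The results of [1] are extended to general concave functions in [2], still in communicating MDPs and without an opponent. Our criterion is known as the expected scalarized return, or the single-trial objective [4, 5, 6]. For MDPs, Mutti et al. [4] build on [7] to obtain $\sqrt n$ regret when $g$ is linear in known features. Their bound is polynomial in the feature dimension and the horizon. Peng et al. [5] give planning and learning guarantees for a constant number of objectives. For linear scalarizations with a generative model, the number of objectives enters only logarithmically [8].

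Yu et al. [9] learn to approach a target set in a vector-valued Markov game. They average outcomes across episodes, so one episode can compensate for another, which is not possible here. Our notion of regret is the usual one for scalar games [10]. We know of no published matching bounds in $K$ for per-episode objectives.

Several of our tools are borrowed. Regret with logarithmic dependence on the horizon is obtained for scalar MDPs in [11], and the bounded variation of value functions in time is exploited in [12]. The bonus proportional to an inverse count, with only approximate optimism, follows Lee and Oh [13]. The union bound over doubling schedules is due to Zhang et al. [14]. Our local time bound is a discrete form of Tanaka's formula, and the challenges in our lower bound are in the spirit of refereed games [15]. The new step is to use local time inside a chaining argument over outcome paths, together with a construction showing that the resulting bound is sharp.

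## 2 Problem Definition

An instance has a set $\mathcal S$ of $S$ states and a starting state $s_1$. At each state, the agent and the opponent have finite action sets. A *triple* $c=(s,a,b)$ consists of a state and one action for each player, and $d$ is the number of triples. Each triple has a law $P_c$ on pairs $(s',V)\in\mathcal S\times[0,1]^K$. The next state $s'$ and the outcome $V$ may be correlated. An MDP is the case in which the opponent always has one action.

**Assumption 2.1.** *Each $P_c$ is supported on at most $\Gamma$ points.*

If the outcome is a function of the transition, one can take $\Gamma=S$. The model of [1] allows arbitrary outcome laws, so this assumption is a restriction.

**Dynamics.** Each of the $n$ episodes starts at $s_1$ and lasts $H$ steps. At step $t$ the players move simultaneously, which determines a triple $c_t$. Then $(s_{t+1},V_t)\sim P_{c_t}$. Both players observe everything that has happened. The opponent may know $P$ and the agent's algorithm. The agent knows $\Gamma$ and all the problem data except $P$.

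**Objective.** Fix weights $w_1\ge\dots\ge w_H>0$ that sum to one, and let $Z_t=\sum_{i\le t}w_iV_i$. The score of an episode is $g(Z_H)$.

*Uniform weights* $w_t=1/H$ give the time average. *Discounted weights* are $w_t\propto\gamma^{t-1}$, with $H=\lceil\ln n/(1-\gamma)\rceil$. They approximate the normalized infinite discounted sum to within $1/n$ in each coordinate, which changes the total regret by at most 2.

We consider two classes of functions on $[0,1]^K$.

- *Smooth objectives* satisfy $\|\nabla g(x)\|_2\le K^{-1/2}$ and $\|\nabla g(x)-\nabla g(x')\|_2\le\|x-x'\|_2/K$. The objectives of [1], which are linear functions minus a squared distance to a convex set, are smooth after division by $2\bar L$, in the notation of [1].
- *Lipschitz objectives* satisfy $|g(x)-g(x')|\le\|x-x'\|_\infty$. Examples are $\min_i z_i$ and the negative of the normalized Euclidean distance to any set.

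In both classes $g$ varies by at most one, so we shift it to take values in $[0,1]$.

**Benchmark and Regret.** For a kernel $P'$ and a bonus $r(c)\in[0,\infty]$, define $W=W[P',r]$ by $W_{H+1}(s,z)=g(z)$ and

$$
\begin{aligned}
Q_t(c,z)&=\min\Big\{3,\ r(c)+\mathbb E_{(s',V)\sim P'_c}W_{t+1}(s',z+w_tV)\Big\},\\
W_t(s,z)&=\text{the value of the matrix game }\big(Q_t((s,a,b),z)\big)_{a,b}.
\end{aligned}\tag{1}
$$

Write $W^*=W[P,0]$. The cap is inactive in this case, so $\mathrm{val}=W_1^*(s_1,0)$ is the value of the game. With $Z_H^m$ the outcome of episode $m$, the regret is

$$
\mathrm{Reg}(n)=n\cdot\mathrm{val}-\mathbb E\sum_{m=1}^n g(Z_H^m).
$$

In an MDP, $\mathrm{val}$ is the maximum of $\mathbb E[g(Z_H)]$ over all history-dependent policies.

## 3 Challenges, and Algorithm OSI

**Challenges.** The players steer $Z_t$, so they choose which value function is tested against the estimation error. At resolution $\delta$, a path $(Z_t)$ can carry about $\min\{K,\delta^{-2}\}$ bits. The value process has total variance of order one. A union bound at the finest scale therefore suggests a regret of $\sqrt{Kdn}$.

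Two facts improve on this. First, the bits of a path are shared by all the triples that it visits. Second, fluctuations of size $\delta$ at any one state have total variance only about $\delta$. Roughly, a bounded martingale cannot leave a level by $\delta$ and return to it more than $1/\delta$ times. The relevant quantity is thus

$$
\max_\delta\ \delta\cdot\min\{K,\delta^{-2}\}=\sqrt K .
$$

For smooth objectives, only about $1/\delta$ bits matter, and the product is constant. Section 4 makes these statements precise.

**Optimistic Shapley Iteration (OSI).** Split the successive observations of each triple into *blocks* of sizes $1,2,4,\dots$. Let $N_m(c)$ be the size of the last block of $c$ completed before episode $m$, and let $\hat P_{m,c}$ be its empirical law. For an unvisited triple, set $N_m(c)=0$, and let $\hat P_{m,c}$ be a self-loop with outcome $0$.

---

**Algorithm 1** OSI with parameter $\beta$

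For each episode $m=1,\dots,n$:

1. Set $r_m(c)=\beta/N_m(c)$, which is $\infty$ if $N_m(c)=0$.
2. Compute $\bar W^m=W[\hat P_m,r_m]$ by (1).
3. At step $t$, draw an action from a maximin strategy of the matrix game that defines $\bar W^m_t(s_t,Z_{t-1})$.

---

The recursion runs over all reachable vectors $z$, and can take exponential time.

**Main Results.** Let $L=10\ln(4nHd\Gamma)$. For a large absolute constant $C_1$, put

$$
\Phi=\begin{cases}C_1L^3&\text{if $g$ is smooth,}\\ C_1L^3\sqrt{\min\{K,H\}\ln(3K)}&\text{if $g$ is Lipschitz.}\end{cases}
$$

The symbol $\lesssim$ hides absolute constants. A tilde also hides powers of $L$ and $\ln(3K)$.

**Theorem 3.1.** *Suppose Assumption 2.1 holds. Run OSI with $\beta=C_2L(\sqrt{\Phi n/d}+\Gamma^3S^2)$, where $C_2$ is a large absolute constant. Against every opponent,*

$$
\mathrm{Reg}(n)\lesssim L^2\big(\sqrt{\Phi dn}+\Gamma^3S^2d\big).
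$$

*The leading term is $\tilde O(\sqrt{dn})$ for smooth objectives, and $\tilde O(\min\{K,H\}^{1/4}\sqrt{dn})$ for Lipschitz objectives.*

For a smooth objective, the bound contains no diameter, no mixing time and no $K$. The effective horizon $1/(1-\gamma)$ enters only through logarithms.

**Theorem 3.2.** *Let $g(z)=\min_i z_i$. Let $k\ge2$ be a power of two such that*

$$
K\ge2k+2\log_2d+1,\qquad d\ge30k,\qquad 1/w_1\ge C_3k\ln k,\qquad n\ge k^{3/2}d,
$$

*where $C_3$ is a large absolute constant. For every algorithm, there are a turn-based instance and an opponent for which*

$$
\mathrm{Reg}(n)\gtrsim k^{1/4}\sqrt{dn}.
$$

*The instance has at most $d$ triples, $\Gamma\le2k$, and known deterministic outcomes.*

**Corollary 3.3.** *Take uniform or discounted weights with $w_1\le1/2$. Suppose that $d\ge30\min\{K,H\}$ and $n\ge d^{11}$. Over games with at most $d$ triples and $\Gamma\le d$, the minimax regret is $\tilde\Theta(\sqrt{dn})$ for the class of smooth objectives. It is $\tilde\Theta(\min\{K,H\}^{1/4}\sqrt{dn})$ for the class of Lipschitz objectives, and also for the max–min objective alone.*

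*Proof.* The additive term in Theorem 3.1 satisfies $\Gamma^3S^2d\le d^6\le\sqrt{dn}$.

For the lower bounds, let the first action choose among $d-2$ lotteries over two absorbing states, whose outcomes are the all-zero and all-one vectors. When $g$ is the mean or the minimum of the coordinates, this is a Bernoulli bandit scaled by $1-w_1$. Its regret is $\Omega(\sqrt{dn})$ [16]. This settles the smooth case, and the case where $\min\{K,H\}$ is polylogarithmic. Otherwise, since $1/w_1\gtrsim H/\ln n$, Theorem 3.2 applies with some $k\le\min\{K,H\}$ that is within a polylogarithmic factor of $\min\{K,H\}$. ∎

The construction for Theorem 3.2 uses the opponent. We do not claim that the factor $K^{1/4}$ is needed in MDPs.

## 4 Analysis of OSI

This section proves Theorem 3.1. We may assume $n\ge\Phi d$, since otherwise $\mathrm{Reg}(n)\le n\le\sqrt{\Phi dn}$. Then $\beta\ge C_2L\Phi$. Until the last paragraph of the section, hidden constants do not depend on $C_2$.

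We write $Pf$ for the expectation of $f$ under $P$, and set

$$
\delta_j=2^{-j},\qquad J=\lceil\log_2(2\Gamma S)\rceil\le L,\qquad \kappa=\Gamma L/\beta\le1 .
$$

### 4.1 Preliminaries

Let $\mathcal O$ consist of $0$ and all outcomes in the supports of the laws $P_c$. Let $\mathcal C$ be its convex hull. A *path* is a sequence $(Z_t)_{t=0}^H$ with all $V_t\in\mathcal O$. Lemmas 4.1–4.3 are proved in Appendix A.

**Lemma 4.1.** *There is a seminorm $\|\cdot\|$, at most one on $[0,1]^K$, for which $g$ is 1-Lipschitz on $\mathcal C$ and the following holds. For each $0\le j\le J$ there is a set $\mathcal N_j$ of at most $\exp(\Phi/\delta_j)$ sequences, such that every path satisfies $\max_t\|Z_t-\zeta_t\|\le\delta_j$ for some $\zeta\in\mathcal N_j$.*

The algorithm and the regret depend on $g$ only through its values on $\mathcal C$. We therefore replace $g$ by a $[0,1]$-valued extension of $g|_{\mathcal C}$ to $\mathbb R^K$ that is 1-Lipschitz for $\|\cdot\|$.

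**Lemma 4.2.** *Let $W=W[P',r]$, where the outcomes of $P'$ lie in $\mathcal O$. Then $0\le W\le3$, each $W_t(s,\cdot)$ is 1-Lipschitz, and for $t\le H$,*

$$
W_{t+1}(s,z')\le W_t(s,z)+\|z-z'\|+w_t .
$$

Generate the observations of each triple in advance, as an i.i.d. sequence that is revealed one visit at a time. There are at most $dL$ blocks of size at most $nH$. A block $I$ has a size $N_I$ and an empirical law $\hat P_I$. Different blocks are independent.

Call a block $I$ of the triple $c$ *regular* if

$$
\sum_y\Big(\sqrt{\hat P_I(y)}-\sqrt{P_c(y)}\Big)^2\le\frac{\Gamma L}{N_I}.
$$

The left side is at most $\mathrm{KL}(\hat P_I\|P_c)$. By the method of types, this divergence exceeds $x$ with probability at most $(N_I+1)^\Gamma e^{-N_Ix}$. Hence the event $\mathcal E_1$ that all blocks are regular has probability at least $1-1/(nH)$. Let $\mathcal G_m\supseteq\mathcal E_1$ be the event that the blocks used in episode $m$ are regular. This event is determined before episode $m$ starts.

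For a regular block, let $(P',P'')$ be $(P_c,\hat P_I)$ in either order, and let $r=\beta/N_I$. We have the identity $p''-p'=(\sqrt{p''}-\sqrt{p'})^2+2\sqrt{p'}(\sqrt{p''}-\sqrt{p'})$. With the Cauchy–Schwarz inequality, it gives

$$
|(P''-P')f|\le2\sqrt{\kappa r\,P'f^2}+\kappa r\|f\|_\infty\quad\text{for all }f,\tag{2}
$$

and consequently

$$
P''f\le2P'f+2\kappa r\|f\|_\infty\quad\text{for }f\ge0.\tag{3}
$$

**Lemma 4.3.** *On $\mathcal G_m$, the functions $\bar W^m$ and $W[P,r_m]$ differ by at most $\delta_J$ everywhere.*

### 4.2 Two plays, and their local time

Fix an episode and drop the index $m$. We compare two ways of playing it. In each, transitions follow a kernel $P'$, and the agent uses the maximin strategies of a value function $U$.

| | $P'$ | $U$ | Opponent | $\bar u$ |
|---|---|---|---|---|
| Real play | $P$ | $\bar W$ | the actual one | 3 |
| Imagined play | $\hat P$ | $W^*$ | minimax for $\bar W$ | 1 |

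The imagined play uses fresh randomness and appears only in the analysis. Expectations in this subsection are conditional on the history before the episode.

Write $r_t=r(c_t)$. Step $t$ is *live* if $r_1+\dots+r_t\le2$. Let $\tau$ be the number of live steps, and let $B=\min\{2,\sum_{t\le H}r_t\}$. Then

$$
\sum_{t\le\tau}r_t\le B,\qquad \mathbf 1\{\tau<H\}\le B/2 .
$$

For a live step, define

$$
\phi_t(s',V)=U_{t+1}(s',Z_{t-1}+w_tV)-U_t(s_t,Z_{t-1}),\qquad e_t=|(\hat P_{c_t}-P_{c_t})\phi_t| .
$$

The total estimation error is $\mathrm{Err}=\sum_{t\le\tau}e_t$.

Let $Y_t=U_t(s_t,Z_{t-1})$ for $t\le\tau+1$, and $Y_t=\bar u$ afterwards. Put $\Delta_t=Y_{t+1}-Y_t$. At a live step, let $\ell_t=e_t+r_t$ in the real play and $\ell_t=e_t$ in the imagined play. At other steps, let $\ell_t=0$. If $\mathcal F_t$ is the history before the actions of step $t$, then

$$
\mathbb E[\Delta_t+\ell_t\mid\mathcal F_t]\ge0.\tag{4}
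$$

To see this, suppose that all earlier steps are live, since otherwise both terms vanish. Given $c_t$, the mean of $Y_{t+1}+\ell_t$ is at least the entry $Q_t(c_t,Z_{t-1})$ of the matrix defining $U_t$. For a live step this follows from (1), and otherwise it holds because $\bar u\ge Q_t$. Averaging over the agent's maximin action proves (4).

Define the total variance and the largest local time by

$$
\Sigma=\sum_{t\le\tau}P_{c_t}\phi_t^2,\qquad \Lambda=\max_s\Lambda_s,\qquad \Lambda_s=\sum_{t\le\tau:\ s_t=s}P_{c_t}|\phi_t| .
$$

**Lemma 4.4.** *On $\mathcal G_m$, both plays satisfy $\mathbb E[\Sigma+\Lambda]\lesssim L$.*

*Proof.* Fix a time $t_0$. Until the final paragraph, sums run over $t\ge t_0$, and expectations are conditional on $\mathcal F_{t_0}$.

Let $v=\mathbb E\sum_{t\le\tau}P'_{c_t}\phi_t^2$. By (2), Cauchy–Schwarz and $\sum_{t\le\tau}r_t\le2$, we have $\mathbb E\sum\ell_t\lesssim1+\sqrt v$. Next, $Y_{t+1}^2-Y_t^2=2Y_t\Delta_t+\Delta_t^2$ and $0\le Y_t\le3$. So (4) gives

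$$
v\le\mathbb E\sum\Delta_t^2\le9+6\,\mathbb E\sum\ell_t .
$$

Together these bounds show that $v\lesssim1$ and $\mathbb E\sum\ell_t\lesssim1$.

Now fix a state $s$, and let $G_t=U_t(s,Z_{t-1})$. Lemma 4.2 gives $G_{t+1}-G_t\le2w_t$. The increases of $G$ thus sum to at most 2. Since $G_t\in[0,3]$, it follows that $\sum|G_{t+1}-G_t|\le7$.

Put $X_t=Y_t-G_t$. Let $\alpha_t$ be $0$, $\frac12$ or $1$ according as $X_t$ is negative, zero or positive. In each case,

$$
X_{t+1}^+-X_t^+\ge\alpha_t\Delta_t+\tfrac12\mathbf 1\{X_t=0\}|\Delta_t|-|G_{t+1}-G_t| .
$$

Since $\alpha_t$ is $\mathcal F_t$-measurable, summing and using (4) gives

$$
\tfrac12\,\mathbb E\sum\mathbf 1\{X_t=0\}|\Delta_t|\le3+7+\mathbb E\sum\ell_t\lesssim1 .
$$

At a live step with $s_t=s$, we have $X_t=0$, and the mean of $|\Delta_t|$ given $\mathcal F_t$ and $c_t$ is $P'_{c_t}|\phi_t|$. By (3), replacing $P'$ with $P$ changes these bounds only by constants. So the parts of $\Sigma$ and $\Lambda_s$ accumulated from $t_0$ onwards have conditional means at most an absolute constant $C_0$.

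Taking $t_0=1$ bounds $\mathbb E\Sigma$. The summands of $\Lambda_s$ are at most 3. Apply Markov's inequality each time its partial sum first exceeds a multiple of $2C_0+3$. This yields $\Pr[\Lambda_s>i(2C_0+3)]\le2^{-i}$ for all integers $i\ge0$. A union bound over $s$ gives $\mathbb E\Lambda\lesssim\ln(2S)$. ∎

### 4.3 Chaining over paths

Let $I_t$ be the block used at a live step $t$.

**Proposition 4.5.** *There is an event $\mathcal E\subseteq\mathcal E_1$ of probability at least $1-2/(nH)$ on which the following holds. There are numbers $\eta_I\ge0$, common to all episodes, with $\sum_I\eta_I\le8dL^3$, such that in every episode the real play satisfies*

$$
\mathrm{Err}\lesssim L\Big(\sqrt{(\Sigma+\Lambda)h}+h\Big),\qquad\text{where }h=\sum_{t\le\tau}\frac{\Phi+\eta_{I_t}}{N_{I_t}}.\tag{5}
$$

*Every realization of the imagined play satisfies (5) with $\eta=0$.*

*Proof.* **Step 1: test functions that do not depend on the samples.** A *schedule* is a possible value of the array $(N_m(c))_{m,c}$. It is determined by the episode in which each block is completed. So there are at most $(n+1)^{dL}\le e^{dL^2}$ schedules.

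A schedule determines the reference functions $R^m=W[P,\beta/N_m]$. For the imagined play we add a *null schedule*, with $R^m=W^*$ for all $m$.

Fix a schedule. For $\zeta\in\mathcal N_j$, define

$$
f^{j,\zeta}_{m,t,s}(s',V)=\mathsf T_j\big(R^m_{t+1}(s',\zeta_{t-1}+w_tV)-R^m_t(s,\zeta_{t-1})\big),
$$

where $\mathsf T_j(x)=x\,\mathbf 1\{|x|>8\delta_j\}$. At level $j=0$ these functions vanish.

A *link* of level $j\ge1$ is a pair $\lambda=(\zeta,\zeta')\in\mathcal N_j\times\mathcal N_{j-1}$. Let $I$ be a block of a triple $c$ at state $s$. Define $\xi_I(\lambda)$ as the least $x\ge0$ such that

$$
|(\hat P_I-P_c)\chi|\le\sqrt{\frac{2(L+x)P_c\chi^2}{N_I}}+\frac{(L+x)\|\chi\|_\infty}{N_I}\tag{6}
$$

for all the $nH$ functions $\chi=f^{j,\zeta}_{m,t,s}-f^{j-1,\zeta'}_{m,t,s}$. Bernstein's inequality gives $\Pr[\xi_I(\lambda)>x]\le pe^{-x}$, where $p=2nHe^{-L}\le1/(dL)$.

**Step 2: the blocks share the cost of a union bound.** For a set $F$ of links of level $j$, let

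$$
T(F)=\sum_I\max_{\lambda\in F}\xi_I(\lambda),\qquad T(\emptyset)=0 .
$$

By the tail bound and the independence of the blocks,

$$
\mathbb Ee^{T(F)/2}\le(1+|F|p)^{dL}\le e^{|F|}.
$$

Let $M_j$ be the number of links, and let $\mu_j=6\Phi/\delta_j\ge2(1+\ln M_j)$. Then

$$
\mathbb E\sum_Fe^{(T(F)-\mu_j|F|)/2}\le\sum_FM_j^{-|F|}\le e .
$$

So with probability at least $1-e^{1-x}$,

$$
T(F)\le\mu_j|F|+2x\quad\text{for all }F.\tag{7}
$$

Take $x=L$ for the null schedule, and $x=dL^2+L$ for the others. Let $\mathcal E$ be the event that $\mathcal E_1$ holds and that (7) holds for all schedules and levels. A union bound gives the stated probability.

For the schedule that actually occurs, choose $F_j$ to maximize $T(F)-2\mu_j|F|$. Comparison with the empty set gives $\mu_j|F_j|\le T(F_j)/2$. By (7), $T(F_j)\le4x\le8dL^2$. Define

$$
\eta_I=\sum_{j=1}^J\max_{\lambda\in F_j}\xi_I(\lambda),
$$

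so that $\sum_I\eta_I\le8dL^3$. Comparison with $F_j\cup\{\lambda\}$ shows that every link $\lambda$ of level $j$ satisfies

$$
\sum_I(\xi_I(\lambda)-\eta_I)^+\le2\mu_j=12\Phi/\delta_j.\tag{8}
$$

For the null schedule, (7) with $F=\{\lambda\}$ gives (8) with $\eta=0$.

**Step 3: decomposition along a path.** Work on $\mathcal E$ and fix a realization of either play. Choose $\zeta^j\in\mathcal N_j$ within $\delta_j$ of its path, and write $f^j_t=f^{j,\zeta^j}_{m,t,s_t}$.

By Lemmas 4.2 and 4.3, the argument of $\mathsf T_j$ is within $4\delta_j$ of $\phi_t$. Hence $|f_t^j-\phi_t|\le12\delta_j$, and $f_t^j$ vanishes wherever $|\phi_t|\le4\delta_j$. Set $\chi^j_t=f_t^j-f_t^{j-1}$ and $\chi_t^*=\phi_t-f_t^J$. Then

$$
\phi_t=\sum_{j=1}^J\chi_t^j+\chi_t^*,\qquad|\chi_t^j|\le36\min\{\delta_j,|\phi_t|\},\qquad|\chi_t^*|\le12\min\{\delta_J,|\phi_t|\}.\tag{9}
$$

**Step 4: summation.** Fix $j$, and let $x_I=(\xi_I(\zeta^j,\zeta^{j-1})-\eta_I)^+$. By (8), $\delta_j\sum_Ix_I\le12\Phi$. For a live step with $I=I_t$ and $c=c_t$, inequalities (6) and (9) give

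$$
|(\hat P_I-P_c)\chi_t^j|\lesssim\sqrt{\frac{(L+\eta_I)P_c\phi_t^2}{N_I}}+\sqrt{\frac{\delta_jx_I\,P_c|\phi_t|}{N_I}}+\frac{L+\eta_I+\delta_jx_I}{N_I}.
$$

Sum over the live steps. The first term contributes at most $\sqrt{\Sigma h}$, and the third contributes $O(h)$.

For the second term, let $\nu_I$ be the number of live steps that use $I$. All these steps occur at one state, so their values of $P_c|\phi_t|$ sum to at most $\Lambda$. Two applications of Cauchy–Schwarz bound the contribution by

$$
\sum_I\sqrt{\frac{\delta_jx_I}{N_I}}\sqrt{\nu_I\Lambda}\ \le\ \sqrt{\delta_j\sum_Ix_I}\ \sqrt{\Lambda\sum_I\frac{\nu_I}{N_I}}\ \lesssim\ \sqrt{\Lambda h}.
$$

Finally, (2) and (9) give

$$
|(\hat P_I-P_c)\chi_t^*|\lesssim\sqrt{\frac{\Gamma L\delta_J\,P_c|\phi_t|}{N_I}}+\frac{\Gamma L\delta_J}{N_I}.
$$

Since $\sum_{t\le\tau}P_{c_t}|\phi_t|\le S\Lambda$ and $\Gamma S\delta_J\le1$, these terms sum to $O(\sqrt{\Lambda h}+h)$. Adding the $J\le L$ levels proves (5). ∎

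### 4.4 Proof of Theorem 3.1

**Approximate optimism.** Let $\hat{\mathbb E}$ denote expectation over the imagined play of episode $m$. We first show that

$$
\bar W_1^m(s_1,0)\ge\hat{\mathbb E}[g(Z_H)+B].\tag{10}
$$

Put $B_t=\min\{2,\sum_{i\ge t}r_i\}$. Then $g+B_t\le3$ and $B_t\le r_t+B_{t+1}$. The imagined opponent is minimax for $\bar W^m$. Backward induction in (1) therefore gives $\bar W_t^m(s_t,Z_{t-1})\ge\hat{\mathbb E}[g(Z_H)+B_t\mid\mathcal F_t]$, and (10) is the case $t=1$.

Summing (4) gives

$$
\mathrm{val}\le\hat{\mathbb E}[g(Z_H)+B/2+\mathrm{Err}].
$$

In the imagined play, $h\le\Phi B/\beta$. On $\mathcal E$, Proposition 4.5 and Lemma 4.4 yield

$$
\hat{\mathbb E}\,\mathrm{Err}\lesssim\sqrt{\frac{L^3\Phi}{\beta}\hat{\mathbb E}B}+\frac{L\Phi}{\beta}\hat{\mathbb E}B .
$$

Since $\beta\ge C_2L\Phi$ with $C_2$ large, we get $\hat{\mathbb E}\,\mathrm{Err}\le\frac12\hat{\mathbb E}B+O(L^3\Phi/\beta)$. With (10), this shows that on $\mathcal E$,

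$$
\mathrm{val}\le\bar W_1^m(s_1,0)+O(L^3\Phi/\beta).\tag{11}
$$

**The real play.** Summing (4) gives

$$
\mathbb E\,\bar W_1^m(s_1,0)\le\mathbb E[g(Z_H^m)+3B_m+\mathrm{Err}_m],\tag{12}
$$

where subscripts now index episodes.

Consider the episodes in which a block $I$ is in use. Leaving out the last of them, its triple is visited fewer than $2N_I$ times, because the next block is not yet complete. In the last one it has at most $2N_I/\beta\le N_I$ live visits. So on $\mathcal E$,

$$
\sum_mh_m\le3\sum_I(\Phi+\eta_I)\lesssim dL\Phi .
$$

At most $dL+d$ episodes are the last for some block or visit a new triple, and each has $B_m\le2$. Over all the other episodes, each block contributes a total bonus of at most $2\beta$. Hence $\sum_mB_m\lesssim\beta dL$.

Since $\mathcal E\subseteq\mathcal G_m$, Lemma 4.4 gives $\mathbb E[\mathbf 1_{\mathcal E}\sum_m(\Sigma_m+\Lambda_m)]\lesssim nL$. By (5) and Cauchy–Schwarz,

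$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_m\mathrm{Err}_m\Big]\lesssim L^2\sqrt{\Phi dn}+L^2\Phi d\lesssim L^2\sqrt{\Phi dn}.
$$

The complement of $\mathcal E$ contributes $O(1)$, because $\mathrm{Err}_m\le3H$. Combining (11) and (12),

$$
\mathrm{Reg}(n)\lesssim\frac{nL^3\Phi}{\beta}+\beta dL+L^2\sqrt{\Phi dn}.
$$

Substituting the value of $\beta$ proves the theorem. ∎

## 5 Proof of the Lower Bound

We prove Theorem 3.2. In our instance the agent records $k$ guesses in her outcome vector, each with margin about $k^{-1/2}$. She then bets on these guesses about $\sqrt k$ times. The opponent keeps her reports honest, since he can trigger an audit of any one coordinate.

### 5.1 The instance

Write outcomes as $V=\frac12(\mathbf 1+v)$ with $v\in[-1,1]^K$, and let $z=\sum_tw_tv_t$. Then $g(Z_H)=\frac12+\frac12\min z$. We call $\min z$ the *payoff*. Let $\rho_t=\sum_{i\ge t}w_i$, which is zero for $t>H$, and set

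$$
D=\lfloor d/14\rfloor,\qquad q=\frac1{16\sqrt k},\qquad\varepsilon=\frac1{100}\sqrt{\frac{kqD}{n}} .
$$

The assumption on $n$ gives $\varepsilon\le2q$. The unknown parameter is $\theta\in\{\pm1\}^{D\times k}$.

There are three kinds of coordinates.

- There is one *score* coordinate. Any surplus coordinates copy it.
- There are $2k$ *test* coordinates $y=(i,\sigma)\in[k]\times\{\pm1\}$.
- There are $2\lceil\log_2D\rceil$ *label* coordinates. Binary encoding assigns to the indices $j\in[D]$ distinct sets $A_j$ of label coordinates, all of the same size.

Let $\mathcal R$ consist of the rows of a $k\times k$ Hadamard matrix and their negatives. The non-absorbing states are listed below. Entries of $v$ that are not specified are zero.

| State | Mover | Actions |
|---|---|---|
| $\mathsf{start}$ | opponent | Choose a *context* $j\in[D]$ and go to $\mathsf{show}_j$. |
| $\mathsf{show}_j$ | agent | Stay, with $v=1$ on $A_j$; or go to $\mathsf{write}$. |
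| $\mathsf{write}$ | agent | Choose $u\in\mathcal R$ and stay, with $v_{(i,\sigma)}=\sigma u_i$; or go to $\mathsf{hub}$. |
| $\mathsf{hub}$ | agent | Go to $\mathsf{quit}$; or go to any $\mathsf{check}_{j'}$. |
| $\mathsf{check}_{j'}$ | opponent | Go to $\mathsf{audit}_{j'}$; or *draw*, moving to $\mathsf{claim}_{(i,\sigma)}$ with probability $(1+\varepsilon\sigma\theta_{j'i})/(2k)$. |
| $\mathsf{claim}_y$ | agent | Go to $\mathsf{concede}$; or go to $\mathsf{verify}_y$. |
| $\mathsf{concede}$ | neither | Go to $\mathsf{lose}$ with probability $q$, and otherwise to $\mathsf{hub}$. |
| $\mathsf{verify}_y$ | opponent | Go to $\mathsf{audit}_y$; or *accept*, moving to $\mathsf{win}$ with probability $q$ and otherwise to $\mathsf{hub}$. |

The remaining states are absorbing. In them, every entry of $v$ is 1, with these exceptions.

- The score entry is $0$ in $\mathsf{quit}$, $\frac12$ in $\mathsf{win}$, and $-\frac12$ in $\mathsf{lose}$.
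- Entry $y$ is $0$ in $\mathsf{audit}_y$.
- The entries in $A_{j'}$ are $0$ in $\mathsf{audit}_{j'}$.

The number of triples is $7D+12k+6\le d$, and $\Gamma\le2k$.

### 5.2 The value is large

**Lemma 5.1.** *An agent who knows $\theta$ can guarantee an expected payoff of at least $\varepsilon/8$.*

*Proof.* We take $C_3$ large enough that $w_1\le1/1000$. Let $j$ be the context. The agent stays in $\mathsf{show}_j$ for a total weight in $[\frac1{16},\frac1{16}+w_1]$. She then writes for a total weight $\omega\in[\frac18,\frac18+w_1]$.

She can write so that

$$
z_{(i,\theta_{ji})}\ge q\quad\text{for all }i.\tag{13}
$$

Indeed, the coefficients of $\theta_j$ in the basis of Hadamard rows have Euclidean norm one, so their absolute sum is at most $\sqrt k$. Thus $\theta_j/\sqrt k$ is the mean of a distribution on $\mathcal R$. Sample the writing actions independently from it. By Hoeffding's inequality, $z_{(i,\theta_{ji})}<\omega/(2\sqrt k)$ with probability at most $\exp(-\omega/(8kw_1))<1/k$. Since $\omega/(2\sqrt k)\ge q$, some fixed sequence of actions achieves (13).

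She reaches $\mathsf{hub}$ with remaining weight at least $3/4$. When she is there at time $t$, she goes to $\mathsf{check}_j$ if $\rho_{t+4}\ge1/2$, and quits otherwise. Call a draw $(i,\sigma)$ *favourable* if $\sigma=\theta_{ji}$. This has probability $(1+\varepsilon)/2$. She concedes exactly when the draw is unfavourable.

Play then enters an absorbing state with remaining weight $\rho\ge\frac12-w_1\ge2\omega$. Every coordinate that receives 1 there ends at least at $\rho-\omega\ge\rho/2$. So the payoff is $0$ in $\mathsf{quit}$, $\rho/2$ in $\mathsf{win}$, $-\rho/2$ in $\mathsf{lose}$, and at least $q$ after any audit.

For a draw at time $t$, define the *stake* $a_t=q\rho_{t+3}/2$. Under this strategy it lies in $[q/4,q/2]$. The round contributes $-a_t$ in expectation if she concedes, and $a_t$ if her claim is accepted. It contributes at least $a_t+q/2$ if her claim is audited. Therefore

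$$
\mathbb E[\text{payoff}]\ge\frac{\varepsilon q}4\,\mathbb E[\text{number of draws}]+\frac q2\Pr[\text{audit}].
$$

We have $q\,\mathbb E[\text{number of draws}]\ge\Pr[\mathsf{win}\text{ or }\mathsf{lose}]$ and $\varepsilon\le2q$. So the right side is at least $\frac\varepsilon4(1-\Pr[\mathsf{quit}])$.

Quitting requires surviving at least $1/(16w_1)-1\ge1/q$ rounds. This has probability at most $(1-q)^{1/q}\le1/2$. ∎

### 5.3 A learner gains little

Draw $\theta$ uniformly at random. The opponent uses the following strategy, which does not depend on $\theta$.

- In each episode he chooses a fresh uniform context $j$.
- At $\mathsf{check}_{j'}$ he audits exactly when $j'\ne j$.
- At $\mathsf{verify}_y$, after a draw at time $t$, he audits exactly when $z_y<a_t$.

**Lemma 5.2.** *Against this opponent, every algorithm has expected total payoff at most $0.06\,\varepsilon n$.*

*Proof.* The payoff is at most any chosen coordinate of $z$. We choose the coordinate as follows.

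- In $\mathsf{audit}_y$ we use coordinate $y$.
- In $\mathsf{audit}_{j'}$ we use a coordinate in $A_{j'}\setminus A_j$, which equals zero.
- Otherwise we use the score, which is zero unless play occupies $\mathsf{win}$ or $\mathsf{lose}$.

After a draw $y$ at time $t\le H-3$, conceding contributes $-a_t$ in expectation, and claiming contributes $\min\{a_t,z_y\}$. Both are at most $[z_y]_{a_t}$, the truncation of $z_y$ to $[-a_t,a_t]$. Later draws contribute zero and have $a_t=0$, so the same bound applies.

The test coordinates are fixed before the draw, and $z_{(i,-1)}=-z_{(i,1)}$. Given the entire past, the mean of the bound is therefore

$$
\frac\varepsilon k\sum_i\mathbb E[\theta_{ji}\mid\text{past}]\,[z_{(i,1)}]_{a_t}.
$$

Let $M_{ji}$ be the sum of the signs $\sigma$ over all earlier draws $(i,\sigma)$ in context $j$. Bayes' rule gives $\mathbb E[\theta_{ji}\mid\text{past}]=\tanh(M_{ji}\operatorname{artanh}\varepsilon)$, which is at most $2\varepsilon|M_{ji}|$ in absolute value. Since $a_t\le q/2$, the draw contributes at most

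$$
\frac{\varepsilon^2q}{k}\sum_i|M_{ji}|.\tag{14}
$$

Generate in advance the sequence of draws for each context, and a sequence of probability-$q$ coins for each episode. After a fixed number $\nu$ of draws in context $j$, we have $\mathbb E|M_{ji}|\le\sqrt{\nu/k}+\varepsilon\nu/k$.

The number of draws in an episode is at most the index of its first successful coin. Let $R$ be the sum of these indices over the episodes with context $j$. Then $R$ is independent of $\theta$ and of the sequence of draws. Its mean is $\bar R=n/(Dq)$, and

$$
\mathbb ER^2\le\bar R^2+\frac{2n}{Dq^2}\le3\bar R^2 .
$$

The bound (14) is nonnegative, so we may sum it over the first $R$ draws of each context. The expected total payoff is at most

$$
\varepsilon^2qD\ \mathbb E\Big[\frac{R^{3/2}}{\sqrt k}+\frac{\varepsilon R^2}k\Big]\le3\varepsilon n\Big(\varepsilon\sqrt{\bar R/k}+\varepsilon^2\bar R/k\Big).
$$

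Since $\varepsilon\sqrt{\bar R/k}=1/100$, the lemma follows. ∎

By Lemmas 5.1 and 5.2, some $\theta$ has

$$
\mathrm{Reg}(n)\ge\tfrac12\big(\tfrac18-0.06\big)\varepsilon n\gtrsim\sqrt{kqDn}\gtrsim k^{1/4}\sqrt{dn}.
$$

This proves Theorem 3.2. ∎

## A Supplementary Proofs

### A.1 Proof of Lemma 4.1

Let $\mathcal H(\epsilon)$ be the logarithm of the least number of $\|\cdot\|$-balls of radius $\epsilon$ that cover $\mathcal C$. It is zero for $\epsilon\ge1$. Note that $|\mathcal O|\le\Gamma d+1\le e^L$.

We use Maurey's sampling argument. Each point of $\mathcal C$ is the mean of a distribution on $\mathcal O$, and the average of $p$ samples takes at most $e^{pL}$ values.

**Lipschitz objectives.** Use the maximum norm. By Hoeffding's inequality and a union bound over coordinates, $p=\lceil\ln(3K)/\epsilon^2\rceil$ samples give accuracy $\epsilon$ with positive probability. A grid gives a second cover. Hence

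$$
\mathcal H(\epsilon)\lesssim\min\big\{L\ln(3K)/\epsilon^2,\ K\ln(2/\epsilon)\big\}.\tag{15}
$$

**Smooth objectives.** Use the seminorm

$$
\|z\|=\max_{x\in\mathcal C}|\nabla g(x)^\top z|\le\|z\|_2/\sqrt K .
$$

Since $\mathcal C$ is convex, $g$ is 1-Lipschitz on $\mathcal C$ for this seminorm. Let $\mathbf G$ be a standard Gaussian vector. We use two classical facts [17].

- *Sudakov–Fernique comparison.* If $\varphi$ is $a$-Lipschitz for the Euclidean norm, then $\mathbb E\max_{x\in\mathcal C}\varphi(x)^\top\mathbf G\le a\,\mathbb E\max_{x\in\mathcal C}x^\top\mathbf G$.
- *Dual Sudakov inequality.* A Euclidean ball of radius $a$ can be covered by $\exp(O(a^2(\mathbb E\|\mathbf G\|)^2/\epsilon^2))$ balls of $\|\cdot\|$-radius $\epsilon$.

Apply the first fact to $\varphi=\pm(\nabla g-\nabla g(0))$. It gives

$$
\mathbb E\|\mathbf G\|\le K^{-1/2}+2K^{-1}\,\mathbb E\max_{x\in\mathcal O}x^\top\mathbf G\lesssim\sqrt{L/K}.
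$$

Sampling with $p=\lceil1/\epsilon\rceil$ covers $\mathcal C$ by $e^{pL}$ Euclidean balls of radius $\sqrt{K\epsilon}$. Applying the second fact to each ball yields

$$
\mathcal H(\epsilon)\lesssim L/\epsilon.\tag{16}
$$

**From points to paths.** Interpolate a path linearly on $[0,1]$, placing $Z_t$ at time $w_1+\dots+w_t$. Its increment over any interval of length $a$ lies in $a\mathcal C$.

Put $\delta'=\delta_j/(2(j+2))$ and $\Phi_0=\sup_{\epsilon\ge\delta'}\epsilon\mathcal H(\epsilon)$. For each $i=0,\dots,j+1$, approximate the increment over each of the $2^i$ dyadic intervals of length $2^{-i}$ to accuracy $\delta'$. The logarithm of the number of choices is at most

$$
\sum_{i=0}^{j+1}2^i\,\mathcal H(2^i\delta')\le\frac{(j+2)\Phi_0}{\delta'}\lesssim\frac{L^2\Phi_0}{\delta_j}.\tag{17}
$$

Every initial segment of $[0,1]$ is a disjoint union of at most $j+2$ such intervals and a remainder of length at most $\delta_j/2$. So these choices determine the whole path to accuracy $\delta_j$.

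In the smooth case, (16) gives $\Phi_0\lesssim L$, as required.

In the Lipschitz case, the geometric mean of the two bounds in (15) gives $\Phi_0\lesssim L\sqrt{K\ln(3K)}$. This suffices when $K\le H$. When $H<K$, the first bound in (15) makes (17) at most $O(L^4\ln(3K)/\delta_j^2)$. There are also at most $e^{HL}$ paths in total. The geometric mean of these two bounds on the logarithm is $O(L^3\sqrt{H\ln(3K)}/\delta_j)$. ∎

### A.2 Proof of Lemma 4.2

The recursion (1) takes an expectation, adds a bonus, applies a cap and takes the value of a matrix game. Each operation is monotone and nonexpansive in the supremum norm. The range and the Lipschitz property follow by backward induction.

We prove the last claim by backward induction too. For $t=H$, every entry $Q_H(c,z)$ is at least $g(z')-\|z-z'\|-w_H$. For $t<H$, the induction hypothesis and $w_t\ge w_{t+1}$ give

$$
W_{t+2}(s',z'+w_{t+1}V)\le W_{t+1}(s',z+w_tV)+\|z-z'\|+(w_t-w_{t+1})+w_{t+1}.
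$$

The kernel and the bonus are the same at steps $t$ and $t+1$. Applying the operations of (1) to both sides proves the claim. ∎

### A.3 Proof of Lemma 4.3

Let $a=\delta_J/12$ and $\psi(x)=x+ax(7-x)$. On $[0,3]$ the function $\psi$ is concave, its derivative lies in $[1+a,2]$, and $x\le\psi(x)\le x+\delta_J$. Since $\beta\ge C_2L\Gamma^3S^2$ and $2^J\le4\Gamma S$, a large $C_2$ ensures that $\kappa\le a^2/10$.

Let $(P',P'')$ be $(P,\hat P_m)$ in either order. Write $W'=W[P',r_m]$ and $W''=W[P'',r_m]$, with matrix entries $Q'$ and $Q''$. It suffices to prove $W_t''\le\psi(W_t')$. This is clear at $t=H+1$, and we proceed by backward induction.

Fix $c$ and $z$, and write $r=r_m(c)$. Let $f(s',V)=W'_{t+1}(s',z+w_tV)$ have mean $\mu$ and variance $\sigma^2$ under $P'_c$.

If $\mu+r\ge3$, then $Q_t''\le3\le\psi(Q_t')$. Otherwise $r$ is finite, and $c$ has a regular block. We have $P'_c\psi(f)=\psi(\mu)-a\sigma^2$. Applying (2) to $\psi(f)-\psi(\mu)$ gives

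$$
P_c''\psi(f)\le\psi(\mu)-a\sigma^2+4\sigma\sqrt{\kappa r}+6\kappa r\le\psi(\mu)+\Big(\frac4a+6\Big)\kappa r\le\psi(\mu)+ar .
$$

By the induction hypothesis,

$$
Q_t''\le\psi(\mu)+(1+a)r\le\psi(\mu+r)=\psi(Q_t').
$$

Finally, let the opponent use a minimax strategy for the matrix $Q_t'$. Since $\psi$ is increasing and concave, Jensen's inequality gives $W_t''\le\psi(W_t')$. ∎
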